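# Localization of Forced Inputs under Frequency-Domain Incoherence: Sharp Limits of the Group LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a mutual incoherence condition on the transfer matrix guarantees when sparse forcing inputs are localized from a finite record. Anguluri, Sankar, and Kosut state that this condition implies the time-domain condition used to analyze the group LASSO. We show that the implication is false, and we replace it with a sharp inequality. We then determine the measurement horizon at which frequency-domain incoherence does suffice. Consider systems with $n$ states, spectral radius at most $\rho<1$, and unknown initial state, driven by inputs whose amplitudes differ by a factor of at most $R$. Fix the incoherence margin and bounds on the number of active sources, the gains, the conditioning of the active transfer matrix on the unit circle, and the crest factors of the inputs. Then the worst-case horizon needed by the optimally tuned group LASSO is of order $nR/(1-\rho)$. Over all estimators it is of order $n/(1-\rho)$, and block orthogonal matching pursuit attains this order. The lower bounds hold for noise-free all-pass systems. The upper bounds tolerate Gaussian noise below a constant level and need no assumption on delays or on invariant zeros off the unit circle.

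## I. Introduction

A faulty exciter or stabilizer can drive a power network into a sustained oscillation, and the operator must then decide from a finite record which device to disconnect. Power engineers usually describe a network by its frequency response. A localization guarantee is therefore most useful if it can be checked on the transfer matrix.

Anguluri, Sankar, and Kosut [1] propose such a guarantee for the group LASSO estimator

$$
(\hat x_0,\hat u)\in\arg\min_{x_0,u}\ \frac12\Big\|y-Ox_0-\sum_{j=1}^mJ_ju_j\Big\|^2+\lambda\sum_{j=1}^m\|u_j\|. \tag{1}
$$

Here $y$ stacks the measurements at times $0,\dots,N$, $u_j$ stacks the input at location $j$, and $O$ and $J_j$ are the observability and impulse response matrices. The active set $S$ is estimated by $\hat S=\{j:\hat u_j\neq0\}$.

Their argument has two steps. Theorem 4 of [1] gives location recovery under a time-domain mutual incoherence condition (MIC). Theorem 7 of [1] states that the frequency-domain MIC implies the time-domain one. (Numbering refers to the arXiv version.) We show that the second step fails at the ends of the record, and we determine the cost of this failure.

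*Paper Contributions*:

1. For stable systems with normalized gains and zero initial state, we find the largest time-domain MIC compatible with a given frequency-domain MIC and a given conditioning $\kappa$. Orthogonality at every frequency improves the trivial bound $\kappa$ only to $\sqrt{\kappa^2-1}$ (Theorem 1).
2. We construct an all-pass system without invariant zeros whose frequency-domain MIC is zero. It is driven by two sinusoids with amplitude ratio $R$. For horizons from order $n$ up to order $nR$, and for every $\lambda>0$, estimator (1) either misses the weaker source or ranks an idle location above it (Theorem 4).
3. Under Assumption 3 below, we prove matching upper and lower bounds on the worst-case horizon. It is of order $nR/(1-\rho)$ for (1) and $n/(1-\rho)$ for the best estimator (Corollary 7). The upper bounds also relax the incoherence threshold $1/|S|$ of [1] to $1/\sqrt{|S|}$, which cannot be relaxed further.

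*Related Literature*: Sefati, Cowan, and Vidal [2] give a time-domain coherence condition for recovering sparse inputs by $\ell_1$-minimization, and Poe, Mallada, and Vidal [3] give necessary and sufficient null space conditions. The observation closest to our examples is [3, Proposition 3]: recovering *every* sparse input requires a condition on the first Markov parameter, because the last input sample is seen only through it. That argument uses an impulse at the end of the record, whereas we treat sustained inputs and quantify how long the end effect matters. Kahl, Weber, and Kschischo [4] study the localization of inputs with a fixed support in dynamic networks. Anguluri [5] computes how much of an impulsive fault an unknown initial state can hide. We know of no earlier correction of [1, Theorem 7], and of no earlier matching bounds on the horizon.

It is classical that pseudoinverses of truncated Toeplitz matrices can behave badly [6]. Our proofs use the primal-dual witness method [7], the duality gap bound behind safe screening [8], the recovery argument for orthogonal matching pursuit (OMP) [9] and its block version [10], and exponential weights in the manner of Combes and Thomas [11]. The main new tool is Lemma 10. It compares the finite-horizon projector onto the parity space [12] with its frequency-domain counterpart, however ill-conditioned the impulse response matrix is.

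*Mathematical Notation*: $\|\cdot\|$ is the Euclidean, $\ell_2(\mathbb Z)$, or spectral norm. The pseudoinverse and range of $X$ are $X^+$ and $\mathcal R(X)$. We set $\mathcal D=\{0,\dots,N\}$, $\bar N=N+1$, and $\nu=\sqrt{\bar N}$. Sequences on $\mathcal D$ are extended by zero, and $\Pi$ is truncation to $\mathcal D$. A filter $\mathcal F[z]=\sum_kF_kz^{-k}$, expanded on the unit circle, acts on $\ell_2(\mathbb Z)$ by convolution. Its adjoint is $\mathcal F^\sim[z]=\mathcal F[1/z]^{\mathsf T}$, and $\|\mathcal F\|_\infty=\max_{|z|=1}\|\mathcal F[z]\|$.

## II. Problem Setup and Preliminaries

As in [1], consider

$$
x[k+1]=Ax[k]+\sum_{j=1}^m b_ju_j^*[k],\qquad y[k]=Cx[k]+v[k],
$$

with $n$ states, $p$ sensors, and independent noise $v[k]\sim\mathcal N(0,\sigma^2I)$. Let $\mathcal G_j[z]=C(zI-A)^{-1}b_j$. Over a horizon $N\ge1$,

$$
y=Ox_0^*+\sum_{j\in S}J_ju_j^*+v,
$$

where $O$ stacks $C,CA,\dots,CA^N$, $J_j=\Pi\mathcal G_j\Pi$, and $S=\{j:u_j^*\ne0\}$.

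For a set $Q$ of locations, $\mathcal G_Q$ and $J_Q$ collect the corresponding columns. We define

$$
\Psi_Q=[O\ \ J_Q],\qquad \Gamma_Q=I-\Psi_Q\Psi_Q^+ .
$$

The time-domain and frequency-domain MICs are

$$
\mu_N=\max_{j\notin S}\|J_S^+J_j\|,\qquad \mu_F=\max_{j\notin S}\ \sup_{|z|=1}\|\mathcal G_S[z]^+\mathcal G_j[z]\| .
$$

With an unknown initial state, [1] uses $\Psi_S^+$ in place of $J_S^+$. Theorem 7 of [1] takes $x_0^*=0$ and $\mathcal G_S$ of full normal column rank. It states that $\mu_F\le\alpha/|S|<1$ implies $\mu_N\le\alpha/|S|$.

## III. Mutual Incoherence: Time Domain versus Frequency Domain

If $\|\mathcal G_j\|_\infty\le1$ for all $j\notin S$ and $\|J_S^+\|\le\kappa$, then trivially $\mu_N\le\kappa$. The first result says exactly what knowing $\mu_F$ adds.

**Theorem 1 (Sharp comparison).** *Let $\mu\ge0$ and $\kappa\ge1$. Suppose that $A$ is stable, $\|\mathcal G_S\|_\infty\le1$, $\|\mathcal G_j\|_\infty\le1$ for $j\notin S$, $\mu_F\le\mu$, and $\|J_S^+\|\le\kappa$. Then*

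$$
\mu_N\le\begin{cases}\mu+\sqrt{(1-\mu^2)(\kappa^2-1)},&\mu\kappa\le1,\\ \kappa,&\mu\kappa>1.\end{cases} \tag{2}
$$

*For each $(\mu,\kappa)$, equality holds for all $N\ge1$ for a three-state system with $|S|=1$ whose active subsystem has no invariant zeros.*

*Proof.* See Appendix. ∎

For $\mu=0$, the extremal system is

$$
[\mathcal G_1\ \ \mathcal G_2]=\frac1\kappa\begin{bmatrix}z^{-1}&\sqrt{\kappa^2-1}\,z^{-1}\\ \sqrt{\kappa^2-1}\,z^{-2}&-z^{-2}\end{bmatrix},\qquad S=\{1\}.
$$

It has $\mu_F=0$ and $\mu_N=\sqrt{\kappa^2-1}$, which disproves [1, Theorem 7]. The proof in [1] treats $J_S^+$ as a time-invariant filter, but $J_S^+$ need not be block Toeplitz.

That proof writes $\mathcal G_S^+$ with a plain transpose, and the counterexample survives this reading too. For $\kappa^2>2$, the frequency-domain quantity becomes $2\sqrt{\kappa^2-1}/(\kappa^2-2)$, which tends to zero as $\kappa$ grows.

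The failure is not special to this choice of $\mathcal G_S$.

**Proposition 2.** *Let $\mathcal G_S$ be stable and have full column rank on the unit circle, and suppose its column space is not constant there. Then there is a stable, strictly proper, rational $\mathcal G_j$ such that $[\mathcal G_S\ \mathcal G_j]$ has $\mu_F=0$ and $\mu_N\ge1$ for all large $N$.*

*Proof.* See Appendix. ∎

## IV. Location Recovery under Frequency-Domain Incoherence

The time-domain MIC is only a sufficient condition, so Theorem 1 leaves open whether (1) localizes sustained inputs. We settle this for the following class.

**Assumption 3 (Frequency-domain conditions and sustained inputs).**

- (B1) *Stability and gain*: The eigenvalues of $A$ have modulus at most $\rho<1$, and $\|\mathcal G_j\|_\infty\le M$ for all $j$.
- (B2) *Least singular value*: $1\le|S|\le m^*$, and $\mathcal G_S^\sim\mathcal G_S\succeq I$ on the unit circle.
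- (B3) *Mutual incoherence*: $\mu_F\le\alpha/\sqrt{|S|}$ for some $\alpha<1$.
- (B4) *Sustained inputs*: For $i\in S$, the amplitude $a_i=\|u_i^*\|/\nu$ lies in $[1,R]$, and $\max_k|u_i^*[k]|\le\chi a_i$.

The lower bounds of one in (B2) and (B4) fix the units. The crest factor $\chi$ excludes impulses. The initial state is arbitrary. We call $\tau=n/(1-\rho)$ the *memory* of the system.

### A. A lower bound for the group LASSO

For an integer $L\ge1$ and $\rho\in[0,1)$, define

$$
\theta[z]=\Big(\frac{1-\rho z}{z-\rho}\Big)^L,\qquad \tau_0=\frac L{1-\rho}.
$$

For $R\ge25$, let $U$ be a $3\times3$ orthogonal matrix with first row $\big(R^{-1/2},\ (9/25-1/R)^{1/2},\ 4/5\big)$. Consider a minimal realization, with $2L+3$ states, of

$$
\mathcal G[z]=z^{-1}\,\mathrm{diag}(1,\theta[z],\theta[z])\,U,\qquad S=\{1,2\}. \tag{3}
$$

This system is all-pass, so (B1)–(B3) hold with $M=1$ and $\alpha=0$.

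**Theorem 4 (Failure for every tuning parameter).** *Consider (3) with $0\le\sigma\le1/32$, in either of the following cases.*

- *(a) $\rho=0$; $|u_1^*[k]|=R$ and $|u_2^*[k]|=1$ on $\mathcal D$; $N>L$; and $\bar N\le LR/25$.*
- *(b) $\rho\in[0,1)$; $u_1^*[k]=R$ and $u_2^*[k]=1$ on $\mathcal D$; $N\ge10\tau_0$; and $\bar N\le\tau_0R/100$.*

*With probability at least $1-e^{-\bar N}$, and surely if $\sigma=0$, the following holds for all $\lambda>0$ and all minimizers of (1):*

$$
\hat u_2\ne0\ \text{ or }\ \lambda\le\nu\quad\Longrightarrow\quad\|\hat u_3\|>\|\hat u_2\|.
$$

*In particular $\hat S\ne S$, and no common threshold on the norms $\|\hat u_j\|$ returns $S$.*

*Proof.* See Appendix. ∎

Case (a) includes the sinusoids $u_1^*[k]=\sqrt2R\cos(\pi k/2+\pi/4)$ and $u_2^*[k]=\sqrt2\sin(\pi k/2+\pi/4)$.

In this case the failure cannot be blamed on zeros or conditioning. The system consists of three delay lines, and its active subsystem has no invariant zeros and has delay $L+1$. The columns of $\Psi_S$ belonging to $x_0$ and to $u_S[0],\dots,u_S[N-L-1]$ are orthonormal, and they are orthogonal to the remaining columns. Hence conditions (A1) and (A2) of [1] hold with condition number one. For $\sigma>0$, the tuning rule of [1] with its parameter $\delta=1$ gives $0<\lambda<\nu$. Theorems 4 and 7 of [1] together would then rule out false inclusions with high probability. In fact the idle location is selected with high probability.

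The mechanism is as follows. Near the end of the record only the first sensor has responded to the last $L$ visible input samples, and source 1 reaches that sensor with the small gain $R^{-1/2}$. It is cheaper to attribute those readings to location 3. This takes an input of norm about $\sqrt{LR}$, which exceeds the norm of the weak source until $N$ is of order $LR$.

### B. Matching upper bounds

In this subsection, $c,K>0$ depend only on $(M,\alpha,m^*,\chi)$, and $\lambda_*=\nu/(2\sqrt{m^*})$.

**Theorem 5 (Location recovery by the group LASSO).** *There are $c$ and $K$ with the following property. If Assumption 3 holds, $\sigma\le c$, and $N\ge K\tau R$, then with probability at least $1-me^{-\bar N}$ every minimizer of (1) with $\lambda=\lambda_*$ has $\hat S=S$.*

*Proof.* See Appendix. ∎

The threshold in (B3) cannot be raised. Take $\mathcal G=z^{-1}[I\ \ \mu\mathbf 1/\sqrt{|S|}]$, identical active inputs, and no noise, so that $\mu_F=\mu$. If $\hat S=S$, the optimality conditions (4) force the correlation of the residual with the idle location to have norm $\lambda\mu\sqrt{|S|}$. They also require this norm to be at most $\lambda$.

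The factor $R$ can be removed by changing the estimator. *Block OMP* starts from $Q=\emptyset$ and computes the scores $\pi_j=\|J_j^{\mathsf T}\Gamma_Qy\|$. If no score exceeds $\lambda_*$, it returns $Q$. Otherwise it adds a location of largest score to $Q$ and repeats.

**Theorem 6 (Location recovery at the optimal horizon).**

- *(a) There are $c$ and $K$ with the following property. If Assumption 3 holds for any $R$, $\sigma\le c$, and $N\ge K\tau$, then block OMP returns $S$ with probability at least $1-2^{m^*}me^{-\bar N}$.*
- *(b) Let $\mathcal G=z^{-1}\theta I_2$ and $N\le\tau_0/2$. For each of $S=\{1\}$ and $S=\{2\}$, there are an initial state and an input satisfying (B4) with $R=1$ and $\chi=2$ whose noise-free output vanishes on $\mathcal D$.*

*Proof.* See Appendix. ∎

To combine these results, fix $M\ge1$, $\alpha\in[0,1)$, $m^*\ge2$, and $\chi\ge2$. Consider all noise-free instances of Assumption 3 with at most $n$ states.

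- Let $N_{\rm GL}$ be the least $N_0\ge1$ such that, for every $N\ge N_0$ and every instance, some $\lambda>0$ and some minimizer of (1) give $\hat S=S$.
- Let $N_{\rm opt}$ be the least $N_0\ge1$ such that, for every $N\ge N_0$, some function of $(A,b_1,\dots,b_m,C,y)$ returns $S$ on every instance.

**Corollary 7.** *For $n\ge5$, $\rho\in[0,1)$, and $R\ge1$,*

$$
N_{\rm GL}\asymp\frac{nR}{1-\rho},\qquad N_{\rm opt}\asymp\frac n{1-\rho},
$$

*with implied constants depending only on $(M,\alpha,m^*,\chi)$.*

*Proof.* The upper bounds are Theorems 5 and 6(a), whose proofs are deterministic when $\sigma=0$.

For the lower bounds take $L=\lfloor(n-3)/2\rfloor\ge n/6$. Theorem 6(b) gives $N_{\rm opt}\ge\tau_0/2$. It also gives $N_{\rm GL}\ge\tau_0/2$, because $y=0$ yields $\hat S=\emptyset$. This settles the case $R<1300$. For $R\ge1300$, apply Theorem 4(b) with $\bar N=\lfloor\tau_0R/100\rfloor$. ∎

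## V. Conclusions

Frequency-domain incoherence does not imply time-domain incoherence, and (2) is the best substitute in terms of $\mu_F$ and $\kappa$. Under Assumption 3 it still guarantees localization. The group LASSO, however, needs a record that is longer than necessary by a factor of order $R$ in the worst case.

Two questions remain. First, our lower bound concerns (1) as posed in [1]. The example in Theorem 4(a) can be repaired by discarding the last $L$ readings of one sensor, and we do not know whether some linear prefilter always removes the dependence on $R$. Second, our constants grow exponentially with $m^*$, and we have not determined the correct dependence.

## Appendix

Throughout, $K$ denotes a constant that depends only on $(M,\alpha,m^*,\chi)$ and may change from line to line.

### A. KKT conditions and a noise bound

Consider (1) restricted to a set $Q$ of locations. A point with residual $r$ is optimal if and only if there are vectors $\zeta_i$ such that

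$$
O^{\mathsf T}r=0,\quad J_i^{\mathsf T}r=\lambda\zeta_i,\quad\|\zeta_i\|\le1,\quad\hat u_i=\|\hat u_i\|\zeta_i\qquad(i\in Q). \tag{4}
$$

Let $\mathcal K_Q=\{w:O^{\mathsf T}w=0,\ \|J_i^{\mathsf T}w\|\le1\text{ for }i\in Q\}$. By (4), $r\in\lambda\mathcal K_Q$, and $\langle y-r,\lambda w-r\rangle\le0$ for all $w\in\mathcal K_Q$. Thus $r$ is the projection of $y$ onto $\lambda\mathcal K_Q$. In particular, it is the same for all minimizers and is 1-Lipschitz in $y$.

For a fixed matrix $X$, Gaussian concentration [7, Theorem 2.26] gives

$$
\|Xv\|\le\sigma\|X\|\big(\sqrt{\operatorname{rank}X}+\sqrt2\,\nu\big)\quad\text{with probability at least }1-e^{-\bar N}. \tag{5}
$$

### B. Estimates at the ends of the record

Let $\xi_1,\dots,\xi_n$ be the eigenvalues of $A$, of modulus at most $\rho$, and define

$$
\mathcal B[z]=\prod_{l=1}^n\frac{1-\bar\xi_lz}{z-\xi_l}.
$$

This is a real all-pass filter, so $\mathcal B^\sim=\mathcal B^{-1}$.

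Call a filter or sequence *causal* if it is supported on $k\ge0$, and *anticausal* if it is supported on $k\le0$. Multiplication by $\mathcal B^{-1}$ cancels every pole of $(zI-A)^{-1}$. Hence $\mathcal B^{-1}\mathcal G_j$ is anticausal, and so is $\mathcal B^{-1}f$ for every free response $f=(CA^kx)_{k\ge0}$.

For $e^{-1/(2\tau)}\le|z|\le1$ we have $1-|z|^2\le1/\tau$ and $|z-\xi_l|\ge(1-|\xi_l|)/2$. Therefore

$$
\Big|\frac{1-\bar\xi_lz}{z-\xi_l}\Big|^2=1+\frac{(1-|z|^2)(1-|\xi_l|^2)}{|z-\xi_l|^2}\le1+\frac8n .
$$

Since $|\mathcal B|\le1$ outside the unit disc, it follows that

$$
|\mathcal B[z]|\le e^4\quad\text{for }|z|\ge e^{-1/(2\tau)}. \tag{6}
$$

For the rest of this subsection assume (B1) and (B2). For $Q\subseteq S$, put

$$
\Phi_Q=\mathcal G_Q^\sim\mathcal G_Q,\qquad\mathcal P_Q=I-\mathcal G_Q\Phi_Q^{-1}\mathcal G_Q^\sim,\qquad\mathcal V_Q=(\det\Phi_Q)\,\mathcal P_Q,
$$

with $\mathcal P_\emptyset=\mathcal V_\emptyset=I$.

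By the adjugate formula, each entry of $\mathcal V_Q$ is a signed sum of products of $q=|Q|$ entries of $\mathcal G_Q$ and $q$ entries of $\mathcal G_Q^\sim$. The filters $\mathcal G_Q$ and $\mathcal B\mathcal G_Q^\sim$ are causal, and their adjoints are anticausal. Thus

$$
\mathcal B^q\mathcal V_Q\text{ is causal},\qquad\mathcal B^{-q}\mathcal V_Q\text{ is anticausal}. \tag{7}
$$

**Lemma 8.** *There is $\gamma\ge1/(K\tau)$ such that the following filters and their adjoints are analytic and bounded by $K$ on $|\log|z||\le\gamma$: $\mathcal B$, $\mathcal G_j$, $1/\det\Phi_Q$, and $(\Phi_Q+D)^{-1}$, for all $j$, all $Q\subseteq S$, and all constant matrices $D\succeq0$.*

*Proof.* By the maximum principle, $\|\mathcal G_j[z]\|\le M$ for $|z|\ge1$, and $\|\mathcal G_j[z]\|\le M|\mathcal B[z]|$ for $|z|\le1$. By (6), $\mathcal B$, $\mathcal G_j$, their adjoints, and $\Phi_Q$ are bounded by $K$ on $|\log|z||\le1/(2\tau)$.

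Cauchy's estimate gives $\|\Phi_Q'\|\le K\tau$ on $|\log|z||\le1/(4\tau)$. We can therefore choose $\gamma$ of order $1/\tau$ so that $\|\Phi_Q[z]-\Phi_Q[z/|z|]\|\le1/2$ on $|\log|z||\le\gamma$. On the unit circle $\Phi_Q+D\succeq I$. Hence $\|(\Phi_Q+D)^{-1}\|\le2$ and $|1/\det\Phi_Q|\le2^{m^*}$ on this annulus. ∎

Call a filter *tame* if it is analytic and bounded by $K$ on this annulus. In particular, $\mathcal P_Q$ and $\mathcal V_Q$ are tame. Parseval's identity on the two boundary circles gives, for tame $\mathcal F$,

$$
\|e^{\pm\gamma k}\mathcal Ff\|\le K\|e^{\pm\gamma k}f\|. \tag{8}
$$

With $\omega_t[k]=e^{\gamma|k-t|}$, define

$$
[f]=\|f/\omega_0\|+\|f/\omega_{\bar N}\|,\qquad[g]_*=\inf_{g=g_0+g_1}\big(\|\omega_0g_0\|+\|\omega_{\bar N}g_1\|\big).
$$

The first norm measures the part of $f$ near the ends of the record. The second is small only if all of $g$ lies near them. Directly from the definitions,

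$$
|\langle f,g\rangle|\le[f]\,[g]_*,\quad\|g\|\le[g]_*,\quad[\Pi g]_*\le[g]_*,\quad[f]\le K\sqrt\tau\,\sup_k\|f[k]\|. \tag{9}
$$

**Lemma 9.** *If $\mathcal F$ is tame, then $[\mathcal Ff]\le K[f]$ and $[\mathcal Fg]_*\le K[g]_*$. If $f$ is also supported on $\mathcal D$, then $[(I-\Pi)\mathcal Ff]_*\le K[f]$.*

*Proof.* We have $\omega_t^2\le e^{2\gamma(k-t)}+e^{-2\gamma(k-t)}\le2\omega_t^2$, so (8) bounds the operator $\omega_t\mathcal F\omega_t^{-1}$. Applying this to $\mathcal F^\sim$ and taking adjoints bounds $\omega_t^{-1}\mathcal F\omega_t$. This proves the first two claims.

For $f$ supported on $\mathcal D$,

$$
\|\omega_01_{k<0}\mathcal Ff\|\le\|e^{-\gamma k}\mathcal Ff\|\le K\|e^{-\gamma k}f\|=K\|f/\omega_0\|.
$$

The part $k\ge\bar N$ is bounded in the same way, using the weight $e^{\gamma(k-\bar N)}$. ∎

**Lemma 10 (Finite-horizon projectors).** *Let $Q\subseteq S$ and $N\ge K\tau$, with $K$ large enough.*

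- *(a) Every $h\in\mathcal R(\Psi_Q)$ satisfies $[\mathcal P_Qh]_*\le K\|h\|$.*
- *(b) If $f$ is supported on $\mathcal D$ and $\mathcal F$ is tame, then $\|\Gamma_Q\Pi\mathcal Ff-\mathcal P_Q\mathcal Ff\|\le K[f]$.*

*Proof.* (a) Write $h=Ox+J_Qu$, and let the system run on with zero input after time $N$. Then

$$
h=\mathcal G_Qu+f_0-f_1,
$$

where $f_0$ and $f_1$ are free responses starting at times $0$ and $\bar N$. These three terms may be far larger than $h$. However, $\mathcal V_Q\mathcal G_Q=0$, so $\mathcal V_Qh=g_0-g_1$, where $g_l=\mathcal V_Qf_l$.

By (7), $\mathcal B^qg_0$ is causal and $\mathcal B^{-q-1}g_0=(\mathcal B^{-q}\mathcal V_Q)(\mathcal B^{-1}f_0)$ is anticausal. Both have norm $\|g_0\|$. Hence (8) gives

$$
\|e^{-\gamma k}g_0\|\le K\|e^{-\gamma k}\mathcal B^qg_0\|\le K\|g_0\|,\qquad\|e^{\gamma k}g_0\|\le K\|e^{\gamma k}\mathcal B^{-q-1}g_0\|\le K\|g_0\|.
$$

Thus $\|\omega_0g_0\|\le K\|g_0\|$. By translation, $\|\omega_{\bar N}g_1\|\le K\|g_1\|$.

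Since $\omega_0\omega_{\bar N}\ge e^{\gamma\bar N}$,

$$
|\langle g_0,g_1\rangle|\le Ke^{-\gamma\bar N}\|g_0\|\|g_1\|\le\tfrac12\|g_0\|\|g_1\|.
$$

It follows that $\|g_0\|^2+\|g_1\|^2\le2\|\mathcal V_Qh\|^2\le K\|h\|^2$, and so $[\mathcal V_Qh]_*\le K\|h\|$. Applying the tame filter $1/\det\Phi_Q$ proves (a).

(b) Let $w=\mathcal P_Q\mathcal Ff$ and $g=\Phi_Q^{-1}\mathcal G_Q^\sim\mathcal Ff$, so that $\mathcal Ff=w+\mathcal G_Qg$. Let $h=(I-\Gamma_Q)\Pi w\in\mathcal R(\Psi_Q)$. Since $\Gamma_QJ_Q=0$,

$$
\Gamma_Q\Pi\mathcal Ff-w=\Gamma_Q\Pi\mathcal G_Q(I-\Pi)g-(I-\Pi)w-h.
$$

By Lemma 9, the first two terms have norm at most $K[f]$. For the third, (a) and (9) give

$$
\|h\|^2=\langle h,w\rangle=\langle\mathcal P_Qh,\mathcal Ff\rangle\le K\|h\|\,[f].\qquad∎
$$

### C. Proofs of the results in Section III

*Proof of Theorem 1.* The bound $\kappa$ is immediate, so assume $\mu\kappa\le1$. The norm $\|J_S^+J_j\|$ is the supremum of $t/s$ over unit vectors $w\in\mathcal R(J_S)$, where

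$$
s=\|J_S^{\mathsf T}w\|\in[1/\kappa,1],\qquad t=\|J_j^{\mathsf T}w\|\le1.
$$

Choose unit inputs on $\mathcal D$ whose untruncated responses $f$ through $\mathcal G_S$ and $g$ through $\mathcal G_j$ satisfy $\langle w,f\rangle=s$ and $\langle w,g\rangle=t$. Then $\|f\|,\|g\|\le1$. Also $|\langle f,g\rangle|\le\mu$, because $\mathcal G_S^\sim\mathcal G_j=\mathcal G_S^\sim\mathcal G_S\,\mathcal G_S^+\mathcal G_j$ on the unit circle.

Pad $f$ and $g$ to unit vectors using two new orthogonal coordinates. The triangle inequality for angles gives

$$
\arccos t\ge\arccos\mu-\arccos s\ge0.
$$

Hence $t\le\mu s+\sqrt{(1-\mu^2)(1-s^2)}$. Dividing by $s\ge1/\kappa$ proves (2).

For equality, set $\vartheta=\arccos(1/\kappa)$, $\mu'=\min\{\mu,1/\kappa\}$, and $\varphi=\vartheta-\arccos\mu'$. Take $S=\{1\}$, output $(x_1,x_3)$, and

$$
\begin{aligned}
x_1[k+1]&=u_1[k]\cos\vartheta+u_2[k]\cos\varphi,\\
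x_2[k+1]&=u_1[k]\sin\vartheta+u_2[k]\sin\varphi,\\
x_3[k+1]&=x_2[k].
\end{aligned}
$$

Both columns of the transfer matrix have unit norm on the circle, and $\mu_F=\mu'$. The columns of $J_1$ are orthogonal, with norms $1,\dots,1,1/\kappa,0$. Moreover,

$$
J_1^+J_2=\mathrm{diag}(\mu',\dots,\mu',\kappa\cos\varphi,0),
$$

and $\kappa\cos\varphi$ equals the right side of (2).

Finally, $Cx=0$ and $(zI-A)x=b_1u_1$ force $x_1=x_3=0$, then $x_2=zx_3=0$, and then $u_1=0$. So there are no invariant zeros. ∎

*Proof of Proposition 2.* Statement (7) uses only stability. For a coordinate vector $e$, the filter $\mathcal G_j=z^{-1}\mathcal B^{|S|}\mathcal V_Se$ is therefore stable and strictly proper, and it satisfies $\mathcal G_S^\sim\mathcal G_j=0$.

Since the column space varies, we can choose $e$ so that $\mathcal G_S^\sim[z']\,\mathcal G_j[z]\ne0$ for some $z,z'$ on the circle. The Markov parameters $H_a$ of $\mathcal G_S$ and $h_{a'}$ of $\mathcal G_j$ then satisfy $H_a^{\mathsf T}h_{a'}\ne0$ for some $a,a'$.

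The block of $J_S^{\mathsf T}J_j$ at times $(N-a,N-a')$ is $\Sigma_{a,a'}=\sum_{l\ge0}H_{a-l}^{\mathsf T}h_{a'-l}$, which does not depend on $N$. Because $\Sigma_{a,a'}-\Sigma_{a-1,a'-1}=H_a^{\mathsf T}h_{a'}$, one such block $\Sigma$ is nonzero. From $J_S^{\mathsf T}J_j=J_S^{\mathsf T}J_S\,J_S^+J_j$ we get $\mu_N\ge\|\Sigma\|/\|\mathcal G_S\|_\infty^2$ for all large $N$. Rescaling $\mathcal G_j$ completes the proof. ∎

### D. Proofs of the theorems in Section IV

*Proof of Theorem 4.* Realize $\theta$ as a cascade of $L$ lossless sections

$$
x[k+1]=\rho x[k]+\sqrt{1-\rho^2}\,u[k],\qquad y[k]=\sqrt{1-\rho^2}\,x[k]-\rho u[k],
$$

and end each channel of (3) with a unit delay. By (5), $\|v\|\le0.1\nu$ with the stated probability. We work on this event.

*Step 1: Eliminating the initial state.* The initial states of the unit delays absorb $y[0]$. The samples $u_j[N]$ do not affect $y$, so they vanish at every minimizer. We may therefore take $u_j\in\mathbb R^N$.

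Let $O_\theta$ and $J_\theta$ be the observability and impulse response matrices of the cascade over $N$ samples. The map from initial state and input to output and final state is orthogonal, so $O_\theta O_\theta^{\mathsf T}+J_\theta J_\theta^{\mathsf T}=I$.

Put $X=(I-O_\theta O_\theta^+)J_\theta$. Then $XX^{\mathsf T}=I-O_\theta O_\theta^+$, so $X$ is a partial isometry. Let $E=\ker X$ and $F=E^\perp$, and denote components in these subspaces by subscripts.

After we minimize over the initial state, sensor 1 sees its input on both $E$ and $F$, while sensors 2 and 3 see theirs only on $F$. Undoing $U$ on $F$ turns the quadratic term of (1) into

$$
\frac12\sum_{j=1}^3\|s_j-u_{j,F}\|^2+\frac12\Big\|s_0-\sum_{j=1}^3U_{1j}u_{j,E}\Big\|^2 .
$$

Here $s_j\in F$ is within $0.1\nu$ of $u^*_{j,F}$, and $s_0\in E$ is within $0.1\nu$ of $\sum_jU_{1j}u^*_{j,E}$.

*Step 2: The bound $\|u^*_{1,E}\|\ge5\sqrt R\,\nu$.* In case (a), $E$ consists of the last $L$ coordinates. So $\|u_{1,E}^*\|=R\sqrt L$, which gives the bound.

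In case (b), drive the cascade from rest with $u_1^*$. By losslessness,

$$
\|u^*_{1,E}\|^2=\|u_1^*\|^2-\|Xu_1^*\|^2\ge\|u_1^*\|^2-\|J_\theta u_1^*\|^2=\|x[N]\|^2 .
$$

We have $x[N]=\bar x-A_\theta^N\bar x$, where $A_\theta$ is the state matrix of the cascade and $\bar x$ is its equilibrium. Each section has unit gain at $z=1$, so $\|\bar x\|^2=R^2L(1+\rho)/(1-\rho)\ge R^2\tau_0$.

The free response $f$ from $\bar x$ has norm $\|\bar x\|$, and its part on $k\ge N$ has norm $\|A_\theta^N\bar x\|$. Since $\theta^{-1}f$ is anticausal, (6) applied to the cascade gives

$$
e^{N/(2\tau_0)}\|A_\theta^N\bar x\|\le\|e^{k/(2\tau_0)}f\|\le e^4\|\bar x\|.
$$

For $N\ge10\tau_0$ we obtain $\|x[N]\|\ge(1-e^{-1})\|\bar x\|\ge R\sqrt{\tau_0}/2\ge5\sqrt R\,\nu$.

In both cases, therefore,

$$
\|s_0\|\ge(5-0.6-0.1)\nu=4.3\nu,\qquad\|s_1\|\le(R+0.1)\nu,\qquad\|s_2\|\le1.1\nu .
$$

*Step 3: Optimality.* Let $r_0=s_0-\sum_jU_{1j}\hat u_{j,E}$. The KKT conditions read

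$$
s_j-\hat u_{j,F}=\lambda\zeta_{j,F},\qquad U_{1j}r_0=\lambda\zeta_{j,E}.
$$

The condition for $j=3$ gives $\|r_0\|\le\frac54\lambda$. Hence, for $i=1,2$,

$$
\|\zeta_{i,E}\|\le\tfrac54U_{1i}\le\tfrac34,\qquad U_{1i}\|\hat u_{i,E}\|\le\tfrac54U_{1i}^2\|\hat u_i\|.
$$

If $\hat u_i\neq0$, then $s_i=(\|\hat u_i\|+\lambda)\zeta_{i,F}$ and $\|\zeta_{i,F}\|\ge\sqrt7/4$. Therefore

$$
\|\hat u_i\|+\lambda\le\tfrac4{\sqrt7}\|s_i\|. \tag{10}
$$

Since $R\ge25$, this yields $U_{11}\|\hat u_{1,E}\|\le1.9\nu$. The triangle inequality for $s_0$ now gives

$$
4.3\nu\le1.25\lambda+1.9\nu+0.45\|\hat u_2\|+0.8\|\hat u_3\|.
$$

Suppose that $\|\hat u_3\|\le\|\hat u_2\|$. Then $\lambda+\|\hat u_2\|\ge1.92\nu$. If $\hat u_2\ne0$, (10) would bound the same quantity by $1.67\nu$. So $\hat u_2=0$ and $\lambda>\nu$, which proves the theorem. ∎

The next two proofs use two facts. First, by (B3), every $w=\mathcal G_Sd$ satisfies

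$$
\|\mathcal G_j^\sim w\|=\|(\Phi_S^{-1}\mathcal G_S^\sim\mathcal G_j)^\sim\mathcal G_S^\sim w\|\le\alpha\max_{i\in S}\|\mathcal G_i^\sim w\|\qquad(j\notin S). \tag{11}
$$

Second, by the definition of $\mathcal P_Q$,

$$
\mathcal P_Q\mathcal G_{S\setminus Q}u^*_{S\setminus Q}=\mathcal G_Sd\quad\text{for some }d\text{ with }d_{S\setminus Q}=u^*_{S\setminus Q}. \tag{12}
$$

*Proof of Theorem 5.* Let $\lambda=\lambda_*$ and $\eta=\sqrt\tau/\nu$. By choosing the constants in the theorem, we can make $\eta\sqrt R$ and $\sigma$ as small as needed.

*Step 1: The untruncated problem.* Let $\bar u$ minimize the strongly convex function

$$
\tfrac12\|\mathcal G_S(u_S^*-u)\|^2+\lambda\sum_{i\in S}\|u_i\|
$$

over $\ell_2(\mathbb Z)$. Put $d=(u_S^*-\bar u)/\lambda$, $\bar w=\mathcal G_Sd$, and $\zeta=\mathcal G_S^\sim\bar w=\Phi_Sd$.

Optimality gives $\|\zeta_i\|\le1$ and $\bar u_i=\|\bar u_i\|\zeta_i$. By (B2), $\|d\|\le\sqrt{m^*}$ and $\|\bar w\|^2=\langle d,\zeta\rangle\le m^*$. Hence $\|\bar u_i-u_i^*\|\le\nu/2$, so

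$$
a_i\nu/2\le\|\bar u_i\|\le3R\nu/2,\qquad\|\zeta_i\|=1.
$$

With $D=\mathrm{diag}(\lambda/\|\bar u_i\|)$ we have $(\Phi_S+D)d=f$, where $f_i=u_i^*/\|\bar u_i\|$. This $f$ is supported on $\mathcal D$, and $[f]\le K\eta$ by (B4) and (9). By Lemma 8, each of $d,\bar w,\zeta$ is a tame filter applied to $f$. Lemma 9 then gives

$$
[g]+[(I-\Pi)g]_*\le K\eta\qquad\text{for }g\in\{d,\bar w,\zeta\}. \tag{13}
$$

*Step 2: A dual feasible point.* Let $h=OO^+\Pi\bar w$ and $w'=\Pi\bar w-h$, so that $O^{\mathsf T}w'=0$. Lemma 10(a) with $Q=\emptyset$ gives $[h]_*\le K\|h\|$. Also $\|h\|^2=\langle h,\bar w\rangle\le K\eta\|h\|$. Therefore $[w'-\bar w]_*\le K\eta$.

For $i\in S$ it follows that $J_i^{\mathsf T}w'=\zeta_i+e_i$, where

$$
e_i=\Pi\mathcal G_i^\sim(w'-\bar w)-(I-\Pi)\zeta_i,\qquad[e_i]_*\le K\eta.
$$

By (9) and (13), both $\|e_i\|^2$ and $|\langle e_i,\zeta_i\rangle|$ are at most $K\eta^2$. Dividing $w'$ by $1+K\eta^2$ therefore yields a vector $w\in\mathcal K_S$ with

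$$
\|w-\bar w\|\le K\eta,\qquad\langle J_i^{\mathsf T}w,\zeta_i\rangle\ge1-K\eta^2\quad(i\in S). \tag{14}
$$

*Step 3: The duality gap.* Consider (1) restricted to $S$, with the noise-free data $y^0=y-v$. At any point $(x_0,u)$ with residual $\lambda g$, its objective equals

$$
\lambda\langle w,y^0\rangle-\frac{\lambda^2}2\|w\|^2+\frac{\lambda^2}2\|g-w\|^2+\lambda\sum_{i\in S}\big(\|u_i\|-\langle J_i^{\mathsf T}w,u_i\rangle\big),
$$

and every term of the last sum is nonnegative.

Let $\lambda w^0$ be the optimal residual. Compare the optimum with the point $(x_0^*,\Pi\bar u)$. At that point $g=\Pi\mathcal G_S\Pi d$, so $\|g-\bar w\|\le K\eta$ by (13). Using (14),

$$
\|w^0-w\|^2\le K\eta^2+\frac{K\eta^2}\lambda\sum_{i\in S}\|\bar u_i\|\le K\eta^2R.
$$

*Step 4: Noise and false inclusions.* Let $v'=(I-\Gamma_S)v$. We have $\operatorname{rank}\Psi_S\le n+m^*\bar N\le K\bar N$. By (5), with the stated probability,

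$$
\|v'\|\le K\sigma\lambda,\qquad\|J_j^{\mathsf T}\Gamma_Sv\|\le K\sigma\lambda\quad(j\notin S).
$$

The component $\Gamma_Sv$ does not change the minimizers of the restricted problem. By the Lipschitz property in Appendix A, the optimal residual for the data $y$ is thus $r=\lambda w^1+\Gamma_Sv$, with

$$
\|w^1-\bar w\|\le K(\eta\sqrt R+\sigma).
$$

By (11), $\|J_j^{\mathsf T}r\|/\lambda\le\alpha+K(\eta\sqrt R+\sigma)<1$ for $j\notin S$. So $r$ is also the optimal residual of the full problem, and (4) forces $\hat u_j=0$ for $j\notin S$ at every minimizer.

*Step 5: False exclusions.* Suppose that a minimizer has $\hat u_i=0$ for some $i\in S$, and let $Q=S\setminus\{i\}$. Applying $\Gamma_Q$ to its residual gives $\Gamma_QJ_iu_i^*=\Gamma_Q(\lambda w^1-v')$.

The right side has norm at most $\lambda\big(\sqrt{m^*}+K(\eta\sqrt R+\sigma)\big)<3\nu/4$. By Lemma 10(b), (12), and (B2), the left side has norm at least $\|u_i^*\|-K[u_i^*]\ge a_i\nu(1-K\eta)\ge3\nu/4$. This is a contradiction. ∎

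*Proof of Theorem 6(a).* By (5) and a union bound, with the stated probability $\|J_j^{\mathsf T}\Gamma_Qv\|\le K\sigma\nu$ for all $j$ and all $Q\subseteq S$.

Suppose that the current set is $Q\subsetneq S$, and put

$$
a=\max_{i\in S\setminus Q}a_i,\qquad w=\mathcal P_Q\mathcal G_{S\setminus Q}u^*_{S\setminus Q}.
$$

The projector $\Gamma_Q$ removes the initial state and the inputs in $Q$ exactly, however large they are. Lemmas 9 and 10(b) therefore give

$$
\big|\pi_j-\|\mathcal G_j^\sim w\|\big|\le K(a\sqrt\tau+\sigma\nu)\qquad\text{for all }j. \tag{15}
$$

Let $\bar\pi=\max_{i\in S}\|\mathcal G_i^\sim w\|$. By (12) and (B2),

$$
\bar\pi\ge\frac{\|\Phi_Sd\|}{\sqrt{m^*}}\ge\frac{a\nu}{\sqrt{m^*}}=2a\lambda_*.
$$

For suitable constants in the theorem, the right side of (15) is then at most $(1-\alpha)\bar\pi/4$.

So some location in $S$ has score at least $(3+\alpha)\bar\pi/4>\lambda_*$. By (11), every location outside $S$ has score at most $(1+3\alpha)\bar\pi/4$, which is smaller. Locations in $Q$ have score zero. Thus the algorithm adds an element of $S\setminus Q$.

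When $Q=S$, all scores are at most $K\sigma\nu\le\lambda_*$, and the algorithm stops. ∎

*Proof of Theorem 6(b).* For $k\in\mathcal D$, let

$$
f_l[k]=\mathbb P\{\mathrm{Binomial}(N-k,1-\rho)<l\}.
$$

Since $N(1-\rho)\le L/2$, Markov's inequality gives $1/2\le f_L[k]\le1$. The input $u=\nu f_L/\|f_L\|$ therefore satisfies (B4) with $R=1$ and $\chi=2$.

Conditioning on one trial gives $f_l[k]-\rho f_l[k+1]=(1-\rho)f_{l-1}[k+1]$, and $f_0=0$. With $z$ acting as the forward shift, it follows that $(1-\rho z)^Lu=0$ for $0\le k\le N-L$. For any initial state, the output $g$ of the cascade realizing $\theta$ then satisfies $(z-\rho)^Lg=0$ on the same range.

The cascade is observable, so some initial state makes its first $L$ outputs zero. The recursion then makes $g$ vanish on $\mathcal D$. Apply $u$ and this initial state in either of the two channels, and set all other initial states to zero. ∎
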